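\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Minimax Power of Tests for Tail Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tail inflation means that a distribution has a log-convex density with respect to a given reference distribution. We determine the largest asymptotic worst-case power which a test based on $n$ i.i.d.\ observations can have against such alternatives at squared Hellinger distance of order $\sqrt{\log n}/n$. Under a tail condition on the reference, satisfied by Gaussian and gamma distributions, the answer is a Gaussian power function with an explicit slope, $2.925\ldots$, which is the same for all references. The bound is attained by an explicit test, based on an average of likelihood ratios of the p-values. For the standard Gaussian reference, the likelihood ratio test of D\"umbgen, M\"osching and Str\"ahl does not attain it. Its slope is at most $2.33$, so asymptotically it needs at least $25\%$ more observations for the same worst-case power.
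\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,\ldots,X_n$ be independent with a common unknown distribution $P$ on the real line, and let $P_o$ be a known continuous distribution. For instance, the $X_i$ could be test statistics with null distribution $P_o$. This paper is about testing $P=P_o$ against the alternative that $f=dP/dP_o$ equals $e^\theta$ with a convex function $\theta$. This shape constraint is called tail inflation and goes back to work of McCullagh and Polson, see \citet{MP}. As in \citet{DMS}, whose labels we keep, it comes in two versions.

\paragraph{Setting 2A: Two tails.}
The support of $P_o$ is $\XX=\R$, and $\theta$ ranges over the set $\Theta$ of all convex functions on $\R$. We put $\sigma_n:=\sqrt{2\log n}$.

\paragraph{Setting 2B: One tail.}
The support of $P_o$ is $\XX=[0,\infty)$, and $\Theta$ is the set of convex functions on $\R$ which are constant on $(-\infty,0]$. We put $\sigma_n:=\sqrt{\log n}$.

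\medskip

\citet{DMS} proved that the maximum likelihood estimator $\hat\theta$ exists, gave an algorithm for it, and proposed the likelihood ratio statistic $T_{LR}=\sum_i\hat\theta(X_i)$. In their simulations with $P_o=\NN(0,1)$, it was more powerful than a test of higher criticism type \citep{DJ,GLF}. We ask how much further the power can be raised by any test. Distance from the null hypothesis is measured by
\[
 D(P):=4\int(\sqrt f-1)^2\,dP_o ,
\]
a multiple of the squared Hellinger distance. Under a regularity condition on the tails of $P_o$, we show that the best worst-case power at level $\alpha$ against tail inflation with $nD(P)\ge r\sigma_n$ converges to
\[
 \Phi\bigl(\sqrt\kappa\,r-\Phi^{-1}(1-\alpha)\bigr),\qquad
 \kappa=\min_{v>0}\ \frac{4}{v^2}\int_0^\infty\Bigl(\exp\bigl(v(1+s)e^{-s}\bigr)-1\Bigr)\,ds=8.555\ldots .
\]
One explicit test attains this limit for all $r>0$. For $P_o=\NN(0,1)$ in Setting~2A, the worst-case power of $T_{LR}$ is asymptotically at most the same expression with $2.33$ in place of $\sqrt\kappa=2.925\ldots$.

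The closest earlier results known to us concern the Gaussian sequence model. \citet{WWG} found the separation radii of likelihood ratio tests between convex cones up to constant factors. For monotone sequences of length $N$ the squared radius has order $\sqrt{\log N}$, and no test has a better order. Our prior is sparse on a logarithmic scale, in the spirit of their lower bound. \citet{HSS} obtained normal approximations and power formulae for such likelihood ratio tests. These papers do not give sharp minimax constants.

Obtaining sharp constants from a sparse prior and the corresponding sum of likelihood ratios is a method of \citet{IS}. It applies to constraints which are sums over independent coordinates, so that the extremal problem splits into one-dimensional ones. In our problem, neighbouring kinks of $\theta$ stay correlated in the limit, and there is no such splitting. The main new ingredient is a sharp inequality which shows that well separated kinks of one particular size are least favourable among all convex functions. Averages of likelihood ratios have been used as test statistics before, for instance by \citet{D98} and, for p-values, by \citet{W}.

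\paragraph{Outline of the paper.}
Section~\ref{sec:general} contains the assumptions and the bound for arbitrary tests. Section~\ref{sec:tests} describes the optimal test and the result on $T_{LR}$, and Section~\ref{sec:numerical} evaluates the constants. Proofs are given in Section~\ref{sec:proofs}, with two auxiliary results deferred to Appendix~\ref{sec:technical}.

\section{General considerations and a bound for all tests}
\label{sec:general}

\subsection{Reference distributions and alternatives}

Let $F_o$ be the distribution function of $P_o$. For the right tail we define
\[
 q(t):=F_o^{-1}(1-e^{-t}),\qquad R_t(y):=\frac{q(t+y)-q(t)}{q(t+1)-q(t)}\qquad(t\ge1,\ y\ge0).
\]
Throughout the paper we assume that for some constant $C$,
\begin{equation}
 \lim_{t\to\infty}R_t(y)=y\quad\text{and}\quad \sup_{t\ge1}R_t(y)\le C(1+y)\qquad\text{for all }y\ge0 .
 \tag{T}\label{eq:T}
\end{equation}
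In Setting~2A we assume the same for the left tail, that is, for the reflection of $P_o$. The first part of \eqref{eq:T} says that the tail belongs to the Gumbel domain of attraction.

\begin{Example}[Gaussian distributions]
The derivative $q'(t)$ is the reciprocal hazard rate at $q(t)$. For $\NN(0,1)$ it is decreasing and asymptotic to $(2t)^{-1/2}$, which gives \eqref{eq:T}.
\end{Example}

\begin{Example}[Gamma distributions]
For any gamma distribution, in particular for $\chi_1^2$, the function $q'$ is positive and continuous with a finite positive limit. Again \eqref{eq:T} follows.
\end{Example}

For $r>0$ we consider the following sets of probability measures:
\[
 \PP_n(r):=\{P:\ \log f\in\Theta,\ nD(P)\ge r\sigma_n\}\ \subset\
 \PP_n^+(r):=\{P:\ f\in\Theta,\ nD(P)\ge r\sigma_n\}.
\]
The second set requires only a convex density ratio. We fix $\alpha\in(0,1)$ and write $c_\alpha:=\Phi^{-1}(1-\alpha)$. Tests $\varphi_n:\R^n\to[0,1]$ have \emph{asymptotic level} $\alpha$ if $\limsup_n\Ex_{P_o}\varphi_n\le\alpha$.

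\subsection{The power bound}

Let
\[
 K(s):=(1+|s|/2)\,e^{-|s|/2},\qquad
 G(v):=\int_\R\bigl(e^{vK(s)}-1\bigr)\,ds,\qquad
 \kappa:=\min_{v>0}\frac{G(v)}{v^2}.
\]
Since $G$ is a power series with positive coefficients of $v,v^2,\ldots$, the function $G(v)/v^2$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. We denote its minimizer by $v_*$.

\begin{Theorem}
\label{thm:lower}
In Settings~2A and 2B, under \eqref{eq:T}, any tests $\varphi_n$ with asymptotic level $\alpha$ satisfy
\[
 \limsup_{n\to\infty}\ \inf_{P\in\PP_n(r)}\Ex_P\varphi_n\ \le\ \Phi(\sqrt\kappa\,r-c_\alpha)\qquad\text{for every }r>0 .
\]
\end{Theorem}

\begin{Remark}
The number $K(t-u)$ is the limiting correlation under $P_o$ of the kink functions $(x-q(t))^+$ and $(x-q(u))^+$. The inequality behind our results is that for any finite measure $\mu\ge0$ on $\R$,
\[
 \int_\R\bigl(e^{(K*\mu)(t)}-1\bigr)\,dt\ \ge\ \kappa\iint K(t-u)\,\mu(dt)\,\mu(du),
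\]
with equality for a point mass of size $v_*$; see the proof of Lemma~\ref{lem:key}. Accordingly, the alternatives used for Theorem~\ref{thm:lower} have about $r\sigma_n/v_*$ kinks at random positions, each contributing about $v_*$ to $nD(P)$.
\end{Remark}

\section{An optimal test and the likelihood ratio test}
\label{sec:tests}

\subsection{An average likelihood ratio test}

Let
\[
 \ell:=\log n,\qquad w:=\ell^{1/8},\qquad A:=(\log\ell)^{2/3},\qquad J:=\lfloor\ell-2\log A\rfloor,\qquad I:=[w,\ell-2w].
\]
For the right tail, let $S(x):=-\log(1-F_o(x))$, $H_j:=(q(j),\infty)$ and
\[
 W_t(x):=2^{-1/2}e^{t/2}\,(S(x)-t)\,1_{[t<S(x)\le t+w]} .
\]
In Setting~2A, all such objects are also defined for the left tail by reflection. There, $I$ and similar index sets consist of two disjoint copies, one for each tail, at distance $\infty$ from each other. When no tail is specified, $S$ is the larger of the two scores. In both settings, $I$ has total length $(1+o(1))\sigma_n^2$.

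With $z:=\sqrt{v_*}$ we define
\begin{align*}
 \Lambda_t&:=\exp\Bigl(-z\sqrt n\int W_t\,dP_o\Bigr)\prod_{i=1}^n\Bigl(1+\frac{z}{\sqrt n}\,W_t(X_i)\Bigr),\\
 T_{AL}&:=\frac{1}{\sigma_n\sqrt{G(v_*)}}\int_I(\Lambda_t-1)\,dt .
\end{align*}
The test $\varphi_n^*$ rejects the null hypothesis if $T_{AL}>c_\alpha$, or if
\begin{equation}
\label{eq:guard}
 \bigl|\#\{i:X_i\in H_j\}-ne^{-j}\bigr|>A\sqrt{ne^{-j}}\quad\text{for some tail and some }j\in\{1,\ldots,J\}.
\end{equation}
The second rule is a coarse version of higher criticism whose level tends to zero. The test depends on the data and on $P_o$ only through the numbers $F_o(X_i)$, and it does not involve $r$.

\begin{Theorem}
\label{thm:upper}
In Settings~2A and 2B, under \eqref{eq:T}, we have $\Ex_{P_o}\varphi_n^*\to\alpha$ and
\[
 \liminf_{n\to\infty}\ \inf_{P\in\PP_n^+(r)}\Ex_P\varphi_n^*\ \ge\ \Phi(\sqrt\kappa\,r-c_\alpha)\qquad\text{for every }r>0 .
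\]
\end{Theorem}

Thus Theorem~\ref{thm:lower} is sharp. Moreover, log-convex and convex density ratios lead to the same asymptotic minimax power.

\subsection{Inefficiency of the likelihood ratio test}

\begin{Theorem}
\label{thm:LR}
Consider Setting~2A with $P_o=\NN(0,1)$. Let $\varphi_n^{LR}=1_{[T_{LR}>k_n]}$, with any critical values $k_n$ giving asymptotic level $\alpha$. If $n\delta_n^2/\sigma_n\to r\in[0,\infty)$, then
\[
 \limsup_{n\to\infty}\ \Ex_{\NN(\delta_n,1)}\varphi_n^{LR}\ \le\ \Phi(2.33\,r-c_\alpha).
\]
In particular, for $r>0$ the same bound holds for $\limsup_n\inf_{P\in\PP_n(r)}\Ex_P\varphi_n^{LR}$.
\end{Theorem}

The proof needs no information about $k_n$. We construct random alternatives which raise $T_{LR}$ at least as much as the shift does, and then bound the power of every test against them. We do not determine the exact worst-case power of $\varphi_n^{LR}$, which may be smaller than this bound.

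\section{Numerical values}
\label{sec:numerical}

Termwise integration yields
\[
 G(v)=4\sum_{p=1}^\infty v^p\sum_{j=0}^p\frac{1}{(p-j)!\,p^{j+1}}
 =8v+\frac52v^2+\frac{52}{81}v^3+\frac{103}{768}v^4+\cdots .
\]
The $p$-th coefficient is at most $8/p!$, because $K\le1$, so truncation errors are easy to bound. The derivative of $G(v)/v^2$ is $-0.005\ldots$ at $v=2.14$ and $0.019\ldots$ at $v=2.15$, where the function has the value $8.5559\ldots$. By convexity,
\[
 2.14<v_*<2.15,\qquad \kappa=8.555\ldots,\qquad \sqrt\kappa=2.925\ldots .
\]
The constant in Theorem~\ref{thm:LR} involves the function
\[
 \psi(z):=\Ex\bigl[((Z+z)^+)^2-(Z^+)^2\bigr]=(1+z^2)\Phi(z)+z\Phi'(z)-1/2,\qquad Z\sim\NN(0,1).
\]
We have $\psi(1.2)=1.8922\ldots$ and $G(1.44)=19.380\ldots$, so
\begin{equation}
\label{eq:number}
 \sqrt{G(1.44)}\big/\psi(1.2)<2.33<0.8\sqrt\kappa .
\end{equation}

Multiplying $n$ by a constant multiplies $nD(P)/\sigma_n$ asymptotically by the same constant. Hence, in the situation of Theorem~\ref{thm:LR}, the likelihood ratio test needs at least $1.25$ times as many observations to match the worst-case power of $\varphi_n^*$. For $\alpha=0.05$ and $r=1$, the limiting worst-case power is about $0.90$ for $\varphi_n^*$ and less than $0.76$ for $\varphi_n^{LR}$. These are limits as $\log n\to\infty$, and $w$ and $A$ were chosen for the proofs. We make no claim about moderate sample sizes.

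\section{Proofs}
\label{sec:proofs}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_o)$, and $P_og:=\int g\,dP_o$. The sample size $n$ is always sufficiently large. Constants $C$ may depend on $P_o$ and on the fixed parameters $z,\nu$ below. The symbol $\eps_n$ denotes nonrandom positive numbers with $\ell^p\eps_n\to0$ for every $p$, such as $\ell^Ce^{-w/C}$. Both $C$ and $\eps_n$ may change from place to place. Let
\[
 \TT:=\{S>w\},\qquad \BB:=\{x\in\XX:S(x)\le\ell-w\}.
\]

\subsection{Kink functions and the main inequality}

For $t\ge1$ we define a convex kink function and its truncation,
\[
 V_t(x):=2^{-1/2}e^{t/2}\,\frac{(x-q(t))^+}{q(t+1)-q(t)}=2^{-1/2}e^{t/2}R_t\bigl((S(x)-t)^+\bigr),
 \qquad \bar V_t:=V_t\,1_{[S\le t+w]} .
\]
Each of $U$ and $U'$ stands for one of the families $V,\bar V,W$. The score of one tail is standard exponential under $P_o$, and \eqref{eq:T} gives
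\begin{equation}
\label{eq:envelope}
 0\le U_t\le Ce^{t/2}(1+S-t)1_{[S>t]}\le Ce^{S/2}.
\end{equation}
For $t\in I$, it follows that $P_oU_t\le\eps_n$ and $\|V_t-\bar V_t\|\le\eps_n$. Furthermore, $\bar V_t$ and $W_t$ vanish outside $\TT\cap\BB$ and are bounded by $\eps_n\sqrt n$.

\begin{Lemma}
\label{lem:kernel}
{\bf(a)} For $t,u\ge1$ we have $0\le\ip{U_t}{U'_u}\le Ce^{-|t-u|/4}$.

\noindent{\bf(b)} For fixed $M$, $\ip{U_t}{U'_u}-K(t-u)\to0$ uniformly in $t,u\in I$ with $|t-u|\le M$.

\noindent{\bf(c)} For all $s,t\in\R$ we have $K(t+s)+K(t-s)\ge2K(s)K(t)$.
\end{Lemma}

\begin{proof}[\bf Proof]
Functions belonging to different tails have disjoint supports. Within one tail, write $U_t=2^{-1/2}e^{t/2}\rho_t(S-t)$, and similarly for $U'$. For $u=t+s$ with $s\ge0$,
\[
 \ip{U_t}{U'_u}=\tfrac12e^{-s/2}\int_0^\infty\rho_t(y+s)\,\rho'_u(y)\,e^{-y}\,dy .
\]
Since $\rho_t(y),\rho'_u(y)\le C(1+y)$, part~(a) follows. The convergence in \eqref{eq:T} is locally uniform, because $R_t$ is monotone. So (b) follows from dominated convergence and $\int_0^\infty(y+s)ye^{-y}dy=2+s$.

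For (c), by symmetry it suffices to consider arguments $2t\ge2s\ge0$. After multiplication by $e^{t+s}$ the claim reads
\[
 (1+t+s)+(1+t-s)e^{2s}\ge2(1+t)(1+s).
\]
Replacing $e^{2s}$ by its lower bound $1+2s+2s^2$ leaves a difference of $2s^2(t-s)\ge0$.
\end{proof}

\begin{Lemma}
\label{lem:key}
Uniformly in all finite measures $\mu\ge0$ on $I':=[2w,\ell-3w]$, the function $g=\int V_t\,\mu(dt)$ satisfies
\[
 \int_I\bigl(e^{\ip{g}{W_t}}-1\bigr)\,dt\ \ge\ (\kappa-o(1))\,\|g\|^2 .
\]
\end{Lemma}

\begin{proof}[\bf Proof]
Both sides are additive over the tails, so we consider one tail. Fix $M\ge1$ and $c\in(0,1)$. By Lemma~\ref{lem:kernel}(b), for large $n$ we have $w>M$ and
\[
 \ip{V_u}{W_t}\ge cK(t-u),\qquad \ip{V_u}{V_t}\le c^{-1}K(t-u)\qquad(t,u\in I,\ |t-u|\le2M).
\]
Let $m(t):=\ip{g}{W_t}\ge0$ and $\bar m(t):=\int_{|u-t|\le M}K(t-u)\,\mu(du)$. Note that $\bar m>0$ almost everywhere with respect to $\mu$. For $t\in I'$ and $|s|\le M$, Lemma~\ref{lem:kernel}(c) gives
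\begin{equation}
\label{eq:midpoint}
 \frac{m(t+s)+m(t-s)}2\ \ge\ c\int_{|u-t|\le M}\frac{K(t-u+s)+K(t-u-s)}2\,\mu(du)\ \ge\ cK(s)\bar m(t).
\end{equation}
The function $\Xi(x):=(e^x-1)/x$, with $\Xi(0):=1$, is positive, increasing and convex on $[0,\infty)$. Write $e^m-1=m\,\Xi(m)$ and expand the first factor. Pairing $s$ with $-s$ and using \eqref{eq:midpoint}, we obtain
\begin{align*}
 \int_I(e^{m(u)}-1)\,du
 &=\int\!\!\int_I\ip{V_t}{W_u}\,\Xi(m(u))\,du\,\mu(dt)\\
 &\ge\int\!\!\int_{-M}^McK(s)\,\Xi(m(t+s))\,ds\,\mu(dt)\\
 &\ge\int\!\!\int_{-M}^McK(s)\,\Xi\bigl(cK(s)\bar m(t)\bigr)\,ds\,\mu(dt)
 \ =\ \int\frac{G_M(c\bar m)}{\bar m}\,d\mu
 \ \ge\ c^2\kappa_M\int\bar m\,d\mu .
\end{align*}
Here $G_M(v):=\int_{-M}^M(e^{vK(s)}-1)\,ds$ and $\kappa_M:=\inf_{v>0}G_M(v)/v^2$. Since $G_1(v)/v^2\to\infty$ at both ends of $(0,\infty)$, Dini's theorem shows that $\kappa_M\uparrow\kappa$ as $M\to\infty$.

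It remains to compare $\int\bar m\,d\mu$ with $\|g\|^2=\iint\ip{V_t}{V_u}\,\mu(dt)\mu(du)$. Pairs with $|t-u|\le M$ contribute at most $c^{-1}\int\bar m\,d\mu$. With $\mu_j:=\mu([j,j+1))$, the other pairs contribute at most
\[
 C\sum_{|i-j|\ge M-1}e^{-|i-j|/4}\mu_i\mu_j\ \le\ Ce^{-M/4}\sum_j\mu_j^2\ \le\ Ce^{-M/4}\int\bar m\,d\mu .
\]
So the asserted inequality holds for large $n$ with the factor $c^2\kappa_M/(c^{-1}+Ce^{-M/4})$. This tends to $\kappa$ as $c\uparrow1$ and $M\to\infty$.
\end{proof}

\subsection{A central limit theorem}

The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ \citep{BH}. Consequently:
\begin{itemize}
\item[(P)] The point process of those observations which fall into $\TT$ is within total variation distance $P(\TT)$ of a Poisson process on $\TT$ with intensity $nP$.
\end{itemize}
In each copy of $I$ we place as many intervals $I_k$ of length $b:=\ell^{1/4}$ as possible, separated by gaps of length $w$. There are $(1+o(1))\sigma_n^2/b$ such blocks, and the rest of $I$ has length $o(\ell)$.

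\begin{Lemma}
\label{lem:CLT}
Fix $z>0$, and let $\gamma_t:=zn^{-1/2}U_t$ with $U=W$ or $U=\bar V$. Let $\Pi$ be a Poisson process on $\TT$ with intensity $nf\,dP_o$, where $f=f_n$ satisfies $\sup_{\TT\cap\BB}|f-1|\to0$. Put
\[
 \Lambda_t^\circ:=e^{-nP_o(\gamma_tf)}\prod_{x\in\Pi}(1+\gamma_t(x)),\qquad Y_k:=\int_{I_k}(\Lambda_t^\circ-1)\,dt .
\]
{\bf(a)} $\Ex\Lambda_t^\circ=1$, and $\mathrm{Var}\int_Ih(t)\Lambda_t^\circ\,dt\le C\int_Ih(t)^2\,dt$ for bounded measurable $h$.

\noindent{\bf(b)} Both $\sigma_n^{-1}\sum_kY_k$ and $\sigma_n^{-1}\int_I(\Lambda_t^\circ-1)\,dt$ converge in law to $\NN(0,G(z^2))$. Moreover, $\sigma_n^{-2}\sum_kY_k^2\to G(z^2)$ and $\sigma_n^{-1}\max_k|Y_k|\to0$ in probability.
\end{Lemma}

\begin{proof}[\bf Proof]
The formula $\Ex\prod_{x\in\Pi}(1+\gamma(x))=\exp(nP_o(\gamma f))$ gives $\Ex\Lambda_t^\circ=1$ and
\[
 \mathrm{Cov}(\Lambda_t^\circ,\Lambda_u^\circ)=e^{z^2P_o(U_tU_uf)}-1,\qquad
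 \Ex(\Lambda_t^\circ)^4=\exp\bigl(nP_o[(6\gamma_t^2+4\gamma_t^3+\gamma_t^4)f]\bigr)\le C .
\]
By Lemma~\ref{lem:kernel}, the covariance lies in $[0,Ce^{-|t-u|/4}]$, which proves (a). It also equals $e^{z^2K(t-u)}-1+o(1)$, uniformly for bounded $|t-u|$. Hence $\mathrm{Var}(Y_k)/b\to G(z^2)$ uniformly in $k$.

The $Y_k$ depend on disjoint parts of $\Pi$, so they are independent. Minkowski's inequality gives $\Ex Y_k^4\le Cb^4$, whence $\sigma_n^{-4}\sum_k\Ex Y_k^4=O(b^3/\ell)\to0$. The claims about the $Y_k$ follow from Lyapunov's theorem and Markov's inequality. By (a), the integral over the rest of $I$ has variance $o(\ell)$.
\end{proof}

\subsection{The least favourable prior}

Fix $z,\nu>0$. Select each block independently with probability $\nu b/\sigma_n$, and draw one uniformly distributed point from each selected block. Let $\xi$ be the set of these points. They are at least $w$ apart, $\#\xi\le\ell$, and $\#\xi/\sigma_n\to\nu$ in probability. Define
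\[
 \theta_\xi:=\frac z{\sqrt n}\sum_{t\in\xi}V_t,\qquad
 \gamma_\xi:=\frac z{\sqrt n}\sum_{t\in\xi}\bar V_t,\qquad
 dP_\xi:=\frac{e^{\theta_\xi}\,dP_o}{P_oe^{\theta_\xi}},\qquad
 dQ_\xi:=\frac{(1+\gamma_\xi)\,dP_o}{1+P_o\gamma_\xi}.
\]
Then $\theta_\xi\in\Theta$, and the summands of $\gamma_\xi$ have disjoint supports. Uniformly in $\xi$,
\begin{equation}
\label{eq:small}
 \sup\gamma_\xi\le\eps_n,\qquad \sqrt n\,P_o\gamma_\xi\le\eps_n,\qquad
 \sqrt n\,\|\theta_\xi-\gamma_\xi\|\le\eps_n,\qquad
 0\le\theta_\xi\le\eps_n\bigl(1+(S-\ell)^+\bigr).
\end{equation}
The last bound comes from \eqref{eq:envelope} and $n^{-1/2}e^{t/2}\le e^{-w}$. It shows that $P_\xi$ is well defined and that $\theta_\xi e^{\theta_\xi}\le\eps_ne^{(S-\ell)^+/4}$. Since $\|V_te^{(S-t)^+/4}\|\le C$, we conclude that
\begin{equation}
\label{eq:second}
 \sqrt n\,\|\theta_\xi^2e^{\theta_\xi}\|\le\eps_n .
\end{equation}

\begin{Lemma}
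\label{lem:Bayes}
Any tests $\varphi_n$ with asymptotic level $\alpha$ satisfy
\[
 \limsup_{n\to\infty}\ \Ex\bigl[\Ex_{Q_\xi}\varphi_n\bigr]\le\Phi\bigl(\nu\sqrt{G(z^2)}-c_\alpha\bigr).
\]
\end{Lemma}

\begin{proof}[\bf Proof]
All densities $dQ_\xi/dP_o$ are constant outside $\TT$. By sufficiency, we may therefore assume that $\varphi_n$ is a function of the point process of observations in $\TT$. By (P), we may replace this process with a Poisson process of intensity $nP_o$ or $nQ_\xi$. We may also drop the denominator of $Q_\xi$. Indeed, this affects only the law of the total count, and the total variation distance between $\mathrm{Poisson}(\lambda)$ and $\mathrm{Poisson}(\lambda')$ is at most $|\sqrt\lambda-\sqrt{\lambda'}|$, here at most $\sqrt n\,P_o\gamma_\xi$. All these errors tend to zero uniformly in $\xi$.

Now apply Lemma~\ref{lem:CLT} with $f=1$ and $U=\bar V$. The likelihood ratio of the intensity $n(1+\gamma_\xi)\,dP_o$ with respect to $n\,dP_o$ is $\prod_{t\in\xi}\Lambda_t^\circ$. Its average over $\xi$ equals $\prod_k(1+\nu Y_k/\sigma_n)$. By Lemma~\ref{lem:CLT}(b) and Taylor's formula, the logarithm of this product converges in law to $\NN(-s^2/2,s^2)$ with $s^2=\nu^2G(z^2)$. The Neyman--Pearson lemma and Le~Cam's third lemma give the assertion.
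\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:small} and \eqref{eq:second}, $\sqrt n\,\|e^{\theta_\xi}-(1+\gamma_\xi)\|\le\eps_n$. Both $e^{\theta_\xi}$ and $1+\gamma_\xi$ are at least $1$, so this bound is preserved when we take square roots and normalize. Thus the Hellinger distance between $P_\xi$ and $Q_\xi$ is at most $\eps_n/\sqrt n$, and Lemma~\ref{lem:Bayes} holds with $P_\xi$ in place of $Q_\xi$. Furthermore,
\[
 \sqrt{nD(P_\xi)}=2\sqrt n\,\bigl\|\sqrt{1+\gamma_\xi}-1\bigr\|+o(1)=(1+o(1))\sqrt n\,\|\gamma_\xi\|+o(1),
\]
and $n\|\gamma_\xi\|^2=(1+o(1))z^2\#\xi$ by Lemma~\ref{lem:kernel}(b). Hence $nD(P_\xi)/\sigma_n\to\nu z^2$ in probability.

Take $z^2=v_*$ and $\nu>r/v_*$. Then $P_\xi\in\PP_n(r)$ with probability tending to one, so the limit superior in the theorem is at most $\Phi(\nu\sqrt{G(v_*)}-c_\alpha)$. Let $\nu\downarrow r/v_*$ and use $\sqrt{G(v_*)}=v_*\sqrt\kappa$.
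\end{proof}

\subsection{Power of the optimal test}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $\lambda_j:=ne^{-j}$, so $\lambda_j\ge A^2$ for $j\le J$. Under $P_o$, Bernstein's inequality bounds the probability of \eqref{eq:guard} by $4\ell\exp(-3A^2/8)\to0$. By (P) and Lemma~\ref{lem:CLT}, $T_{AL}$ is asymptotically standard Gaussian. Hence $\Ex_{P_o}\varphi_n^*\to\alpha$.

Now let $P=P_n\in\PP_n^+(r)$ be arbitrary. Passing to subsequences, we may assume that one of the following two cases holds for all $n$.

\medskip\noindent
\emph{Case 1: For some tail and some $j\le J$, $\delta:=|nP(H_j)-\lambda_j|>2A\sqrt{\lambda_j}$.}
The corresponding count has variance at most $\lambda_j+\delta$. So \eqref{eq:guard} fails with probability at most $4(\lambda_j+\delta)/\delta^2\le3/A^2$, and the power tends to one.

\medskip\noindent
\emph{Case 2: There is no such $j$.}
By Lemma~\ref{lem:pointwise}, the convex function $g:=\sqrt n(f-1)$ satisfies
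\begin{equation}
\label{eq:g}
 |g|\le CAe^{S/2}\quad\text{on }\{x\in\XX:S(x)\le J-3\}\supset\BB .
\end{equation}
In particular, $\sup_\BB|f-1|\to0$. Also $P(\TT)\to0$, by the bound for $j=\lfloor w\rfloor$.

We first isolate the relevant part of $g$. Consider
\[
 nD(P)=\int 4g^2(1+\sqrt f)^{-2}\,dP_o .
\]
The set $\{S>J-3\}$ contributes at most $4n(P+P_o)(S>J-3)=O(A^2)$. By \eqref{eq:g}, the sets $\{S\le2\}$ and $\{\ell-3w<S\le J-3\}$ contribute $O(A^2w)=o(\sigma_n)$. Thus, with $\MM:=\{2<S\le\ell-3w\}$,
\[
 \|g1_\MM\|^2\ge(r-o(1))\sigma_n .
\]
In each tail, convexity gives a representation
\[
 g=g_0+\int_{(2,\infty)}V_t\,\mu(dt)\quad\text{on }\{S\ge2\},
\]
where $g_0$ is the one-sided tangent at $q(2)$ and $\mu\ge0$. By \eqref{eq:g}, $|g|\le CA$ on $[q(1),q(3)]$. Together with \eqref{eq:T}, this yields $|g_0|\le CA(1+S)$ on $\{S\ge2\}$. For $j<t\le j+1$ we have $V_t(q(j+2))\ge2^{-1/2}e^{j/2}$. So \eqref{eq:g} also implies $\mu((j,j+1])\le CA$ for $2\le j\le J-5$.

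Let $g_1:=\int_{I'}V_t\,\mu(dt)$. Kinks with $t>\ell-3w$ vanish on $\MM$, and $\|V_t\|\le C$. Therefore $\|(g-g_1)1_\MM\|\le CAw=o(\sqrt{\sigma_n})$, whence
\begin{equation}
\label{eq:energy}
 \|g_1\|^2\ge(r-o(1))\sigma_n .
\end{equation}

Next, let $z=\sqrt{v_*}$, $a_t:=z\ip{g}{W_t}$ and $\Delta:=\int_I(e^{a_t}-1)\,dt$. For $t\in I$, \eqref{eq:g} gives $|a_t|\le CA$. Since $|\ip{g_0}{W_t}|\le\eps_n$ and $\mu\ge0$, we also have $a_t\ge\ip{zg_1}{W_t}-\eps_n\ge-\eps_n$. Lemma~\ref{lem:key}, applied to $zg_1$, and \eqref{eq:energy} now yield
\begin{equation}
\label{eq:Delta}
 \Delta\ge(\kappa v_*r-o(1))\sigma_n,\qquad
 \int_I(e^{a_t}-1)^2\,dt\le e^{CA}(\Delta+\eps_n)=o(\Delta^2).
\end{equation}
The last step uses $e^{CA}=\ell^{o(1)}$.

Finally, use (P) to pass to the Poisson process of Lemma~\ref{lem:CLT} with $U=W$. Then $\Lambda_t=e^{a_t}\Lambda_t^\circ$, so
\[
 \int_I(\Lambda_t-1)\,dt=\int_I(\Lambda_t^\circ-1)\,dt+\Delta+\int_I(e^{a_t}-1)(\Lambda_t^\circ-1)\,dt .
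\]
The last term is $o_p(\Delta)$, by Lemma~\ref{lem:CLT}(a) and \eqref{eq:Delta}. Hence $T_{AL}$ is the sum of an asymptotically standard Gaussian variable and
\[
 (1+o_p(1))\,\frac{\Delta}{\sigma_nv_*\sqrt\kappa}\ \ge\ \sqrt\kappa\,r-o_p(1).\qedhere
\]
\end{proof}

\subsection{Power of the likelihood ratio test}

In this subsection $P_o=\NN(0,1)$, and $X=(X_1,\ldots,X_n)$ is a sample from $P_o$, independent of $\xi$. Let $\pi:=P_o\gamma_\xi/(1+P_o\gamma_\xi)$, so $\pi\le\eps_n/\sqrt n$. Given $(X,\xi)$, replace each $X_i$ independently, with probability $\pi$, by a fresh draw from the distribution proportional to $\gamma_\xi\,dP_o$. Call the resulting vector $X'$. Given $\xi$ alone, it is a sample from $Q_\xi$.

\begin{Lemma}
\label{lem:gain}
For fixed $z,\nu>0$, we have $\ 2T_{LR}(X')-2T_{LR}(X)\ge(\nu\psi(z)-o_p(1))\,\sigma_n$.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $\hat\theta$ be the estimator computed from $X$, and put $\hat f:=e^{\hat\theta}$ and $\hat g:=2\sqrt n(\hat f^{1/2}-1)$. We work on the event of Lemma~\ref{lem:MLE}. For $t\in\xi$ let
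\[
 \hat m_t:=\ip{\hat g}{V_t},\qquad Z_t:=n^{-1/2}\sum_{i=1}^n\bigl(V_t(X_i)-P_oV_t\bigr),\qquad \beta_t:=\min\{z,(z+Z_t)^+\}.
\]
The function $\hat g$ is convex, and $|\hat g|\le C\ell$ on $[-1,1]$. Thus $\hat g(x)\ge-C\ell(1+|x|)$ for all $x$. Since $V_t\ge0$ vanishes outside $\TT$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:mhat}
 \hat m_t\ge-\eps_n .
\end{equation}

Let $\eta:=n^{-1/2}\sum_{t\in\xi}\beta_tV_t$ and $\tilde\theta:=\hat\theta+\eta\in\Theta$. Note that $0\le\eta\le\theta_\xi$. The statistic $T_{LR}(X')$ is the maximum of $\sum_i\theta(X_i')-n(P_oe^\theta-1)$ over $\theta\in\Theta$. Inserting $\tilde\theta$ shows that $T_{LR}(X')-T_{LR}(X)\ge\Sigma_1+\Sigma_2-\Sigma_3$, where
\begin{gather*}
 \Sigma_1:=\sum_i\bigl(\tilde\theta(X_i')-\tilde\theta(X_i)\bigr),\qquad
 \Sigma_2:=\sum_i\eta(X_i)-nP_o(e^\eta-1),\\
 \Sigma_3:=nP_o\bigl[(e^\eta-1)(\hat f-1)\bigr].
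\end{gather*}
We use repeatedly that $\#\xi\le\ell$, that $\|\hat g\|\le C\ell$, and that $\ip{V_t}{V_u}\le\eps_n$ for distinct $t,u\in\xi$.

\medskip\noindent
\emph{The term $\Sigma_1$.}
By Lemma~\ref{lem:MLE}(ii) and \eqref{eq:envelope}, on $\BB$ we have
\[
 |\tilde\theta|\le C\ell n^{-1/2}e^{S/2},\qquad \sqrt n\,\hat\theta=(1+O(\eps_n))\,\hat g .
\]
Since $n\pi P_o(\BB^c)\to0$, with probability tending to one no observation outside $\BB$ is replaced. The sum of $C\ell n^{-1/2}e^{S(X_i)/2}$ over the replaced observations has conditional mean, given $\xi$, at most $C\ell\sqrt n\,\pi\le\eps_n$. So the removed points contribute $o_p(1)$.

Given $(X,\xi)$, the contribution of the inserted points has mean $n(1-\pi)\ip{\tilde\theta}{\gamma_\xi}$. Its variance is at most
$nP_o(\tilde\theta^2\gamma_\xi)\le C\ell^3\sup\gamma_\xi\le\eps_n$, because $\gamma_\xi$ vanishes outside $\BB$. As $\|V_t-\bar V_t\|\le\eps_n$, we obtain
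\[
 \Sigma_1=\sum_{t\in\xi}z\bigl(\hat m_t+\beta_t\|V_t\|^2\bigr)+o_p(1).
\]

\noindent
\emph{The term $\Sigma_2$.}
We have $0\le e^\eta-1-\eta-\eta^2/2\le\theta_\xi^3e^{\theta_\xi}$. By \eqref{eq:second}, $nP_o(\theta_\xi^3e^{\theta_\xi})\le\sqrt n\,\|\theta_\xi\|\,\eps_n\le\eps_n$. Hence
\[
 \Sigma_2=\sum_{t\in\xi}\bigl(\beta_tZ_t-\beta_t^2\|V_t\|^2/2\bigr)+O(\eps_n).
\]

\noindent
\emph{The term $\Sigma_3$.}
Since $\hat f-1=\hat g/\sqrt n+\hat g^2/(4n)$,
\[
 \Sigma_3=\ip{\sqrt n(e^\eta-1)}{\hat g}+\tfrac14P_o\bigl[(e^\eta-1)\hat g^2\bigr].
\]
By \eqref{eq:second}, the first summand equals $\sum_{t\in\xi}\beta_t\hat m_t+O(\eps_n)$. For the second one, \eqref{eq:small} and $S(x)\le C(1+x^2)$ give $\eta(x)\le\eps_n(1+x^2)$. So the range $|x|\le\ell$ contributes at most $\eps_n$. For $|x|>\ell$ we use $\hat g^2\le4n(\hat f+1)$ and Lemma~\ref{lem:MLE}(iii), and obtain the bound $Cn\int_\ell^\infty e^{-x^2/4}\,dx\le\eps_n$.

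\medskip
We add up, using $\|V_t\|\to1$ uniformly on $I$ and $\#\xi=O_p(\sigma_n)$:
\[
 2T_{LR}(X')-2T_{LR}(X)\ge\sum_{t\in\xi}\Bigl(2(z-\beta_t)\hat m_t+2\beta_t(z+Z_t)-\beta_t^2\Bigr)-o_p(\sigma_n).
\]
The first term in brackets is at least $-\eps_n$ by \eqref{eq:mhat}. The other two add up to $\chi(Z_t)$, where $\chi(y):=((y+z)^+)^2-(y^+)^2\ge0$.

It remains to prove a law of large numbers. Let $t_n,u_n\in I$ be any points at least $w$ apart. Then $(Z_{t_n},Z_{u_n})$ converges in law to a standard Gaussian vector, by Lemma~\ref{lem:kernel} and Lyapunov's theorem, since $n^{-1/2}P_oV_t^3\le Ce^{-w}$ for $t\in I$. For fixed $M$, the variables $\min\{\chi(Z_t),M\}$, $t\in\xi$, therefore have conditional means $\Ex\min\{\chi(Z),M\}+o(1)$ and conditional pairwise covariances $o(1)$, given $\xi$ and uniformly in $\xi$. Chebyshev's inequality, followed by $M\to\infty$, gives $\sum_{t\in\xi}\chi(Z_t)\ge(\nu\psi(z)-o_p(1))\sigma_n$.
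\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:LR}]
The model consists of all Lebesgue densities $p$ for which $\log p(x)+x^2/2$ is convex. This family is invariant under translations. Hence shifting all observations by $\delta_n$ changes only the null likelihood, and
\[
 2T_{LR}(X+\delta_n)-2T_{LR}(X)=2\delta_n\sum_iX_i+n\delta_n^2=(r+o_p(1))\,\sigma_n .
\]
Let $z=1.2$ and $\nu>r/\psi(z)$. By Lemma~\ref{lem:gain}, $T_{LR}(X+\delta_n)\le T_{LR}(X')$ with probability tending to one. Lemma~\ref{lem:Bayes} then gives
\[
 \limsup_n\Ex_{\NN(\delta_n,1)}\varphi_n^{LR}\le\limsup_n\Ex\bigl[\Ex_{Q_\xi}\varphi_n^{LR}\bigr]\le\Phi\bigl(\nu\sqrt{G(z^2)}-c_\alpha\bigr).
\]
Let $\nu\downarrow r/\psi(z)$ and apply \eqref{eq:number}.

For the last assertion, note that $\NN(\delta,1)$ has a linear log-density with respect to $P_o$, and that $D(\NN(\delta,1))=8(1-e^{-\delta^2/8})\sim\delta^2$ as $\delta\to0$. Choose $\delta_n$ such that $nD(\NN(\delta_n,1))=r\sigma_n$.
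\end{proof}

\appendix
\section{Technical details}
\label{sec:technical}

\subsection{From tail probabilities to pointwise bounds}

\begin{Lemma}
\label{lem:pointwise}
Let $P$ have density $f\in\Theta$ with respect to $P_o$. Suppose that for some $a>0$ and some integer $L\ge6$,
\[
 |P(H_j)-e^{-j}|\le a\sqrt{e^{-j}/n}\qquad\text{for each tail and }1\le j\le L .
\]
Then $|f(x)-1|\le Ca\,e^{(S(x)-\ell)/2}$ for all $x\in\XX$ with $S(x)\le L-3$, where $C$ depends only on $P_o$.
\end{Lemma}

\begin{proof}[\bf Proof]
For $1\le j<L$, the interval $B_j:=[q(j),q(j+1)]$ contains a point $y_j$ with $f(y_j)=P(B_j)/P_o(B_j)$. By assumption, $|f(y_j)-1|\le Cae^{(j-\ell)/2}$. For $x\in B_j$ with $2\le j\le L-4$, convexity gives
\[
 f(y_{j+1})-\frac{y_{j+1}-x}{y_{j+3}-y_{j+1}}\bigl(f(y_{j+3})-f(y_{j+1})\bigr)\ \le\ f(x)\ \le\ \max\{f(y_{j-1}),f(y_{j+1})\}.
\]
The fraction is at most $(|B_j|+|B_{j+1}|)/|B_{j+2}|$. This is bounded in $j$, because $|B_{j+1}|/|B_j|=R_j(2)-1\to1$.

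The remaining set $\{x\in\XX:S(x)\le2\}$ is a bounded interval. On it, extrapolation from $y_2$ and $y_4$ gives the lower bound in the same way. In Setting~2B, $f$ is non-decreasing and hence at most $f(y_2)$ on this interval. In Setting~2A, it is at most the larger of the values $f(y_2)$ for the two tails.
\end{proof}

\subsection{The estimator under the null hypothesis}

Let $\hat P$ be the empirical distribution, and let $P_{\hat\theta}$ have density $\hat f=e^{\hat\theta}$ with respect to $P_o$. We use the following facts about Setting~2A from \citet[Sections~2.2 and 3.3]{DMS}. The function $\hat\theta$ is piecewise linear with finitely many kinks. These lie in $(\min_iX_i,\max_iX_i)$, and none of them is an observation. The distributions $P_{\hat\theta}$ and $\hat P$ have the same mean. Finally, the function
\[
 h(\tau):=\int(x-\tau)^+\,(\hat P-P_{\hat\theta})(dx)
\]
is nonpositive on that interval and vanishes at each kink.

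\begin{Lemma}
\label{lem:MLE}
In Setting~2A, let $P=P_o=\NN(0,1)$ and $\hat g=2\sqrt n(\hat f^{1/2}-1)$. There is a constant $C$ such that, with probability tending to one,

\smallskip\noindent
{\rm(i)} $\|\hat g\|\le C\ell$;\qquad
{\rm(ii)} $|\hat f-1|\le C\ell e^{(S-\ell)/2}$ on $\BB$;\qquad
{\rm(iii)} $\hat\theta(x)\le1+2\sqrt\ell\,|x|$ for all $x$.
\end{Lemma}

\begin{proof}[\bf Proof]
For (i) we use the standard argument for convex models, see \citet{vdG}. Let
\[
 u:=\frac{\hat f-1}{\hat f+1}\in(-1,1),\qquad \delta^2:=\int\frac{(\hat f-1)^2}{2(\hat f+1)}\,dP_o=-P_ou .
\]
Then $\|u\|^2\le2\delta^2$ and $\|\hat g\|^2\le8n\delta^2$. The density $(\hat f+1)/2$ is log-convex, so optimality of $\hat f$ gives $0\le\hat P\log(1+u)\le\hat Pu$. Therefore $\delta^2\le(\hat P-P_o)u$.

Apply Bernstein's inequality to all intervals with endpoints among the $(i/n)$-quantiles of $P_o$, and take a union bound. By monotonicity, with probability tending to one,
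\[
 |\hat P(B)-P_o(B)|\le C\bigl(\sqrt{P_o(B)\ell/n}+\ell/n\bigr)\quad\text{for all intervals }B .
\]
Each of the sets $\{u>y\}$ and $\{u<-y\}$ consists of at most two intervals. Integrating over $y\in(0,1)$, we get
\[
 \delta^2\le C\sqrt{\ell/n}\int_0^1\sqrt{P_o(|u|>y)}\,dy+C\ell/n .
\]
By the Cauchy--Schwarz inequality on $[1/n,1]$, the integral is at most $1/n+\sqrt\ell\,\|u\|$. Hence $\delta^2\le C\ell\delta/\sqrt n+C\ell/n$, which proves (i).

By (i), $|P_{\hat\theta}(H_j)^{1/2}-e^{-j/2}|\le C\ell/\sqrt n$. So Lemma~\ref{lem:pointwise} applies with $a=C\ell$ and $L=\lfloor\ell-2\log\ell\rfloor$. This proves (ii).

For (iii), we show that all slopes of $\hat\theta$ lie in $[\min_iX_i,\max_iX_i]$. If $\hat\theta$ is linear, its slope is the sample mean. Otherwise, let $\tau$ be the last kink and $s$ the slope to its right. The function $h$ is differentiable at $\tau$ and has a local maximum there, so $h(\tau)=h'(\tau)=0$. Thus $P_{\hat\theta}$ and $\hat P$ have the same mass and the same conditional mean on $(\tau,\infty)$. The conditional distribution under $P_{\hat\theta}$ is $\NN(s,1)$ truncated from below, whose mean exceeds $s$. Hence $s\le\max_iX_i$. The first slope is treated by symmetry. With probability tending to one, $\max_i|X_i|\le2\sqrt\ell$, and $\hat\theta(0)\le1$ by (ii). This proves (iii).
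\end{proof}

\end{document}
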